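# A GEOMETRIC MEAN LAW FOR JOINT REGRESSION ADJUSTMENT WITH RECURSIVE PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outcome predictions in a sequential randomized experiment are usually fitted backward in time, with each regression taking the next stage's fit as its response. Joint regression adjustment recalibrates these predictions so that the asymptotic variance $V$ of an estimated path mean is at most the Hájek variance $V_{\rm Haj}$. We ask how close $V$ comes to $V_*$, the variance of the best adjustment in the learner's own model classes. Suppose that treatments are assigned by fair coins and that each regression converges to a least squares fit along the target path. For arbitrary classes containing the constants and any number $T$ of stages, we prove $V\le 3\sqrt{V_*V_{\rm Haj}}$. The exponent $1/2$ cannot be improved. For every even $T\ge4$, we give a Gaussian example with $V_*\le2$ and $V_{\rm Haj}=2^T$ in which every adjustment built from the recursive predictions has variance at least $2^{T/2}$. For a constant assignment probability $p>1/4$, the sharp exponent of $V_*$ is $\log_4(1/p)$. With fair coins, $V/V_*$ is bounded uniformly in $T$ if the classes are convex, or if each regression looks three stages ahead.

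## 1 INTRODUCTION

Time varying covariates can greatly reduce the variance of an estimated mean outcome under a treatment path. The standard way to use them is a backward recursion (Bang & Robins, 2005; van der Laan & Gruber, 2012). One regresses the outcome on the last history, regresses that fit on the previous history, and continues to the first stage. Each regression needs only one further stage of data, whereas few units complete the whole path.

Anonymous (2027) follows this recursion with a joint linear adjustment for the fitted predictions and a pretrained predictor. The resulting variance is no larger than that of the Horvitz–Thompson, Hájek and AIPW estimators, even under misspecification. That analysis takes the limiting predictions as given. It does not say how much precision the recursion has already lost, or whether the adjustment recovers it.

Two effects compete. A regression over a nonconvex class can double the error in its response, which multiplies the squared error by four. However, an error made one stage earlier enters the variance with a weight that is smaller by the assignment probability $p$. Errors therefore accumulate when $4p>1$, and this includes fair coins. They grow until the prediction is useless, at which point the adjustment discards it.

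We determine the outcome of this competition for a single treatment path. With fair coins and least squares fits along the path, the guarantee $V\le V_{\rm Haj}$ improves to

$$V\le3\sqrt{V_*V_{\rm Haj}}.$$

Up to an additive constant, the method thus secures half of the attainable reduction in log variance. In the worst case it secures no more. Our example satisfies all assumptions of Anonymous (2027), has nested model classes, and defeats nonlinear recalibration as well. We also find the sharp exponent for other constant assignment probabilities, an exact worst-case formula, and two modifications that remove the exponential loss.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 gives the guarantees, and Section 5 gives the lower bounds. Section 6 evaluates a six-stage example, and Section 7 concludes. All proofs are in Appendix A.

## 2 RELATED WORK

### 2.1 Variance Guarantees for Regression Adjustment

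With one treatment stage, least squares within an arm gives the best linear adjustment (Lin, 2013). Calibration protects nonlinear predictions against loss of precision (Guo et al., 2021; Cohen & Fogarty, 2024; van der Laan & van der Laan, 2026), and Anonymous (2027) extends this protection to several stages. Our benchmark $V_*$ is the target of methods that minimize the estimator's variance directly (Rubin & van der Laan, 2008; Tsiatis et al., 2011; Kallus & Uehara, 2019). Doubly robust pseudo-outcomes are another alternative to the plain recursion (Luedtke et al., 2017). These methods use inverse weights over the entire remaining path. Fava (2026) and He & Yan (2026) study failures caused by unstable cross fitted scores. In our examples the scores converge and Wald intervals remain valid.

### 2.2 Error Propagation in Recursive Regression

Several of our ingredients come from approximate dynamic programming. For linear classes, recursive errors add in squares (Tsitsiklis & Van Roy, 2001). Nonlinear classes can make on-policy learning diverge (Tsitsiklis & Van Roy, 1997), and error bounds for them carry constants exponential in the horizon (Zanger, 2013). Multistep responses are a known stabilizer (Egloff, 2005; Brandfonbrener & Bruna, 2020). Lower bounds for linear off-policy evaluation rest on distribution shift (Wang et al., 2021; Amortila et al., 2023), which is absent from our main example. Our ensemble construction draws on star aggregation (Audibert, 2007) and greedy approximation (Barron et al., 2008).

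The one-step error inequalities we use are elementary. To our knowledge, the resulting variance law, its threshold at $1/4$, and the matching lower bound against all recalibrations are new.

## 3 PROBLEM SETUP

We observe independent copies of $(L_1,A_1,\dots,L_T,A_T,Y)$. The history $H_t$ contains everything observed before the binary treatment $A_t$. Fix a path $\bar a$ and write $e_t=\mathbb P(A_t=a_t\mid H_t)$. A fixed pretrained predictor supplies square integrable functions $f_t(H_t)$.

**Assumption 1.** *Treatments are sequentially randomized with known probabilities, and $0<p_0\le e_t\le p<1$. The outcome satisfies $\mathbb EY^2<\infty$.*

Let $\mathbb E_a$ denote expectation when every treatment is set to follow $\bar a$. The target is $\mu=\mathbb E_aY$, and we assume $\sigma^2=\mathbb E_a(Y-\mu)^2>0$. Define

$$u_t=\prod_{s\le t}e_s^{-1},\qquad \delta_t=u_t-u_{t-1},\qquad W_t=u_t\,\mathbf 1(\bar A_t=\bar a_t),\qquad Q_t=\mathbb E_a(Y\mid H_t),$$

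with $u_0=W_0=1$. For square integrable functions $g_t(H_t)$, the score $W_TY-\sum_t(W_t-W_{t-1})g_t$ has mean $\mu$. Denote its variance by $V(g)$. The efficiency bound is $V_{\rm EIF}=V(Q)$, and the Hájek variance is $V_{\rm Haj}=V(\mu,\dots,\mu)$. The next identity restates the variance decomposition of Anonymous (2027).

**Lemma 1** (Variance identity)**.** *Under Assumption 1,*

$$V(g)=\sigma^2+\sum_{t=1}^T\mathbb E_a\{\delta_t(Y-g_t)^2\}=V_{\rm EIF}+G(g),\qquad G(g)=\sum_{t=1}^T\mathbb E_a\{\delta_t(Q_t-g_t)^2\}.$$

The learner at stage $t$ uses a class $\mathcal F_t$ of square integrable functions of $H_t$ that contains the constants. Our benchmark is

$$V_*=\inf\{V(g):g_t\in\mathcal F_t\text{ for all }t\}.$$

We write $G_*=V_*-V_{\rm EIF}$ and $G_{\rm Haj}=V_{\rm Haj}-V_{\rm EIF}$, so that $G_*\le G_{\rm Haj}$. At the population level, $V_*$ is the variance obtained by regressing $Y$ directly on each $H_t$ with weights $W_T\delta_t$. That regression uses only the units that complete the path.

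## 4 GUARANTEES FOR RECURSIVE PREDICTIONS

### 4.1 The Estimator

**Step A: backward regression.** Fix a look-ahead $\ell\ge1$, and let $\widehat Q_s=Y$ for $s>T$. For $t=T,\dots,1$, regress $\widehat Q_{t+\ell}$ on $H_t$ by least squares over $\mathcal F_t$, with weights $u_tW_{\min(t+\ell-1,T)}$. The usual recursion has $\ell=1$. When the assignment probabilities do not depend on history, this is unweighted least squares among the units still on the path.

**Assumption 2.** *The limiting predictions solve the population version of Step A. That is, $Q_s^\circ=Y$ for $s>T$, and*

$$Q_t^\circ\in\arg\min_{h\in\mathcal F_t}\mathbb E_a\{u_t(Q_{t+\ell}^\circ-h)^2\}.\tag{4.1}$$

**Step B: joint adjustment.** Following Anonymous (2027), regress $W_TY$ on an intercept and the variables $(W_t-W_{t-1})(1,\widehat Q_t,f_t)$ for $t\le T$. The fitted intercept estimates $\mu$. Define

$$V=\min\{V(g):g_t\in\operatorname{span}(1,Q_t^\circ,f_t)\},\qquad G=V-V_{\rm EIF}.$$

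Theorem 1 of that paper shows that the intercept is asymptotically normal with variance $V$. It requires a fixed number of folds, $L_2$ convergence of the cross fitted predictions, and nonsingular limiting Gram matrices for the stagewise regressors. Our upper bounds concern the number $V$ and hold for every $f$.

### 4.2 How Much of the Attainable Reduction Is Guaranteed?

Put $q=p^\ell$ and $\kappa=(1-p_0)/(1-p)$. When $e_t\equiv p$, we take $p_0=p$, so that $\kappa=1$.

**Theorem 1** (Arbitrary classes)**.** *Under Assumptions 1 and 2, $G_*=0$ implies $G=0$. If $G_*>0$, the following bounds hold for every $T$.*

*(i) If $q>1/4$ and $\theta=\log_4(1/q)$, then*
$$G\le\kappa\Big\{1+\frac{4q}{(2\sqrt q-1)^2}\Big\}\,G_*^{\theta}\,G_{\rm Haj}^{1-\theta}.$$

*(ii) If $q=1/4$, then $G\le\kappa\{1+\lceil\log_4(G_{\rm Haj}/G_*)\rceil^2\}\,G_*$.*

*(iii) If $q<1/4$, then $G\le\kappa(1-2\sqrt q)^{-2}\,G_*$.*

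*If $e_t\equiv1/2$ and $\ell=1$, then $G\le3\sqrt{G_*G_{\rm Haj}}$.*

The theorem bounds the excess over the efficiency bound, and bounds on the total variance follow.

**Corollary 1** (Fair coins)**.** *Under Assumptions 1 and 2 with $e_t\equiv1/2$, we have $V\le3\sqrt{V_*V_{\rm Haj}}$ for $\ell=1$ and $V\le12V_*$ for $\ell=3$.*

With $\ell=3$, each regression keeps at least a quarter of the units used with $\ell=1$, in expectation. Regressing $Y$ directly at stage $t$ keeps a fraction $2^{-(T-t)}$.

A second remedy changes the learner. Fix an integer $M\ge1$ and start from the constant. For $m=1,\dots,M+1$, add the member of $\mathcal F_t$ that minimizes the criterion in (4.1) after all linear coefficients are refitted. Call the resulting fit $b_m$. Return the $b_m$, with $m\le M$, for which step $m+1$ gave the smallest decrease. We call this the *greedy rule* and assume that its minimizers exist.

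**Theorem 2** (Convex classes and greedy ensembles)**.** *Let Assumption 1 hold. Set $c=1$ if Assumption 2 holds and every $\mathcal F_t$ is convex. Set $c=(1+2/\sqrt M)^2$ if the $Q_t^\circ$ are instead given by the greedy rule, for arbitrary classes. If $cq<1$, then*

$$G\le G(Q^\circ)\le\frac{\kappa c}{1-cq}\,G_*.$$

*For convex classes with $\ell=1$ and $e_t\equiv p$, the supremum of $G/G_*$ over all horizons and instances equals $1/(1-p)$.*

With fair coins and $\ell=1$, any $M\ge24$ gives a bound free of $T$. Note also that $G(Q^\circ)$ is the excess variance of AIPW without Step B. If the classes are linear spaces containing $f_t$, then $G\ge G_*$. With fair coins, Step B can then at most halve that excess.

**Fitting along the path is needed.** Anonymous (2027) pools treatment histories in Step A. No bound like Theorem 1 holds for general pooled fits, for the reason behind the critique of Freedman (2008). Take fair coins, $a_T=1$, and $Y=(2A_T-1)U_1+\eta U_2$, where $U_1,U_2$ are independent standard normal baseline covariates. Let $f$ be independent noise. Pooled additive linear regression gives $Q_t^\circ=\eta U_2$ at every stage, so $G=G_{\rm Haj}/(1+\eta^2)$ although $G_*=0$. The lower bounds that follow hold for both ways of fitting.

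## 5 LOWER BOUNDS

### 5.1 Constructing the Example

Let $U_1,U_2,N_1,\dots,N_T$ be independent standard normal variables, and put $X(\varphi)=U_1\cos\varphi+U_2\sin\varphi$. Treatments are independent of these variables, have fixed probabilities, and affect nothing. Set

$$Y=X(0),\qquad L_t=\big(X(\varphi_t),\,X(-\alpha_t),\,N_t\big),\qquad f_t=N_t.$$

The class $\mathcal F_t$ consists of the affine functions of any one coordinate of $H_t$. The learner therefore fits a simple linear regression on the best single covariate, and the classes are nested.

Think of $X(-\alpha_t)$ as an accurate predictor and of $X(\varphi_t)$ as a running measurement that approaches the outcome over time. We require

$$\tfrac\pi2\ge\varphi_1\ge\dots\ge\varphi_T>0,\qquad \tfrac\pi2>\alpha_1\ge\dots\ge\alpha_T>0,\qquad \varphi_t<\alpha_t+2\varphi_{t+\ell},\tag{5.1}$$

where $\varphi_s=0$ for $s>T$. The last inequality makes each running measurement a better predictor of its successor than the accurate covariate is.

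**Lemma 2** (The recursion follows the running measurement)**.** *Under (5.1), the sample recursion converges to $Q_t^\circ=c_tX(\varphi_t)$ with $c_t>0$. This holds whether it is fitted along the path or on all units. The conditions for asymptotic normality in Section 4.1 hold with any fixed number of equal folds. Moreover, $V_{\rm EIF}=1$, $V_{\rm Haj}=u_T$, and*

$$G=\sum_t\delta_t\sin^2\varphi_t,\qquad G_*=\sum_t\delta_t\sin^2\min(\alpha_t,\varphi_t).$$

### 5.2 Why Can Recalibration Not Help?

We first show that this construction is the exact worst case.

**Theorem 3** (Exact worst case)**.** *Let Assumptions 1 and 2 hold with each $e_t$ constant, and let each $\mathcal F_t$ be closed under $h\mapsto\beta_0+\beta_1h$. Suppose that $\mathcal F_t$ contains a function whose correlation with $Y$ along the path is at least $\cos\alpha_t$, where $0<\alpha_t<\pi/2$. Define $\bar\varphi_s=0$ for $s>T$ and $\bar\varphi_t=\min\{\pi/2,\ \alpha_t+2\bar\varphi_{t+\ell}\}$. Then*

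$$V/\sigma^2\le1+\sum_{t=1}^T\delta_t\sin^2\bar\varphi_t.$$

*If $\alpha_1\ge\dots\ge\alpha_T$, the right side is the supremum of $V/\sigma^2$ over all such instances.*

Once the angle reaches $\pi/2$ in the example, the predictions at that stage and all earlier stages are independent of the outcome. No transformation of them is then useful.

**Theorem 4** (Lower bound for every recalibration)**.** *Let $e_t\equiv p$, let $J\ge2$ be an integer, and let $T>\ell J$. There is an instance of Lemma 2 such that*

$$4^{-J-1}\le G_*/G_{\rm Haj}\le4^{-J}\qquad\text{and}\qquad V(g)\ge q^JV_{\rm Haj}$$

*whenever each $g_t$ is a square integrable function of $(Q_s^\circ,f_s)_{s\le t}$. If $q>1/4$, every such $g$ satisfies*

$$G(g)\ge(1-p)\,G_*^{\theta}\,G_{\rm Haj}^{1-\theta}.$$

Theorem 1(i) is therefore sharp up to a constant, at arbitrarily small values of $G_*/G_{\rm Haj}$. The lower bound covers nonlinear calibration and the reuse of earlier predictions. It also persists if each prediction is linearly recalibrated against $Y$ before it is passed backward.

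**Corollary 2** (Largest possible improvement)**.** *For $e_t\equiv1/2$, $\ell=1$ and $T\ge4$, the supremum of $V/V_*$ over instances satisfying Assumptions 1 and 2 lies between $\frac13\,2^{T/2}$ and $3\cdot2^{T/2}$.*

With fair coins, looking two stages ahead falls just short of a constant bound.

**Proposition 1** (The critical case)**.** *Let $e_t\equiv p$ with $q=1/4$. For integers $J\ge2$ and $T>\ell J$, there is an instance of Lemma 2 with $G\ge J^2G_*/60$ and $\log_4(G_{\rm Haj}/G_*)=J+O(\log J)$.*

## 6 NUMERICAL ILLUSTRATION

Take $T=6$ and fair coins, as in the main simulation of Anonymous (2027). The instance of Theorem 4 with $J=3$ and $\ell=1$ has $\alpha_t=1/8$ radians and

$$(\varphi_1,\dots,\varphi_6)=(90^\circ,90^\circ,90^\circ,42^\circ,18^\circ,6^\circ).$$

Table 1 evaluates Lemma 1 on this distribution. No simulation is involved.

**Table 1:** Asymptotic variances in the six-stage example.

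| Method | Variance |
|---|---|
| Hájek | 64 |
| AIPW, $\ell=1$ | 16.11 |
| Joint regression adjustment, $\ell=1$ | 13.46 |
| Best function of the predictions from $\ell=1$ | 8 |
| Joint regression adjustment, $\ell=3$ | 1.83 |
| Best in class, $V_*$ | 1.83 |
| Efficiency bound | 1 |

Joint adjustment improves on Hájek and AIPW, as its theory promises. Its variance is nevertheless more than seven times what the same learner achieves by looking further ahead.

## 7 CONCLUSION

With fair coins and least squares fits along the path, the worst-case variance of joint regression adjustment is, up to a constant, the geometric mean of the Hájek and best-in-class variances. The loss occurs in the recursion, so it must be repaired there.

These results concern the asymptotic variance of a single path mean. The lower bounds use covariate selection and an uninformative pretrained predictor. They do not show that a particular boosting or neural network implementation suffers the same loss. Path contrasts and the finite-sample choice of $\ell$ are left open.

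## A PROOFS

### A.1 Proof of Lemma 1

The score depends on a unit only until it leaves the path. We may therefore first draw a complete trajectory $Z=(L_1,\dots,L_T,Y)$ under $\bar a$, and then let the unit continue at stage $t$ with probability $e_t$. Given $Z$, the process $W_t$ is a martingale with $\mathbb E(W_t^2\mid Z)=u_t$. Its increments are thus conditionally orthogonal, with variances $\delta_t$.

The score equals $Y+\sum_t(W_t-W_{t-1})(Y-g_t)$, which gives the first formula. Since $\delta_t$ is a function of $H_t$,

$$\mathbb E_a\{\delta_t(Y-g_t)^2\}=\mathbb E_a\{\delta_t(Y-Q_t)^2\}+\mathbb E_a\{\delta_t(Q_t-g_t)^2\}.$$

This gives the second formula. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Write $|h|_t^2=\mathbb E_a(u_th^2)$. Assumption 1 gives

$$(1-p)u_t\le\delta_t\le(1-p_0)u_t.\tag{A.1}$$

It also gives $u_t\le p^mu_{t+m}$ for $t+m\le T$. By Jensen's inequality,

$$|\mathbb E_a(h\mid H_t)|_t^2\le p^m|h|_{t+m}^2.\tag{A.2}$$

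**Step 1: one regression.** Fix $g_t\in\mathcal F_t$ for each $t$. Put $s_t=|Q_t-g_t|_t$ and $r_t=|Q_t-Q_t^\circ|_t$, both taken to be zero for $t>T$. By (A.1), $\sum_ts_t^2\le G(g)/(1-p)$.

Let $z_t=\mathbb E_a(Q^\circ_{t+\ell}\mid H_t)$. The criterion in (4.1) differs from $|z_t-h|_t^2$ by a constant, so $Q_t^\circ$ is a nearest point to $z_t$ in $\mathcal F_t$. Moreover,

$$|Q_t-z_t|_t\le\sqrt q\,r_{t+\ell}.\tag{A.3}$$

For $t+\ell\le T$, this follows from (A.2), because $Q_t$ is a martingale. For $t+\ell>T$, both sides vanish. Hence

$$r_t\le|Q_t-z_t|_t+|z_t-g_t|_t\le2\sqrt q\,r_{t+\ell}+s_t.\tag{A.4}$$

**Step 2: late stages.** Fix an integer $J\ge0$ and put $\Lambda_J=\sum_{i<J}(2\sqrt q)^i$. For $t>T-\ell J$, iterating (A.4) gives

$$r_t\le\sum_{i<J}(2\sqrt q)^is_{t+i\ell}.$$

By Minkowski's inequality, $\sum_{t>T-\ell J}r_t^2\le\Lambda_J^2\sum_ts_t^2$. If we adjust with $Q_t^\circ$ at these stages, (A.1) shows that they contribute at most $\kappa\Lambda_J^2G(g)$ to the excess variance.

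**Step 3: early stages.** For $t\le T-\ell J$, adjust with the constant $\mu$. By (A.2),

$$\sum_{t\le T-\ell J}|Q_t-\mu|_t^2\le q^J\sum_{t\le T-\ell J}|Q_{t+\ell J}-\mu|_{t+\ell J}^2\le\frac{q^JG_{\rm Haj}}{1-p}.$$

These stages contribute at most $\kappa q^JG_{\rm Haj}$. The choices in Steps 2 and 3 both lie in $\operatorname{span}(1,Q_t^\circ,f_t)$. Taking the infimum over $g$ yields

$$G\le\kappa\big(\Lambda_J^2G_*+q^JG_{\rm Haj}\big)\qquad\text{for every }J\ge0.\tag{A.5}$$

**Step 4: choosing $J$.** Letting $J\to\infty$ proves (iii) and settles the case $G_*=0$. Otherwise put $R=G_{\rm Haj}/G_*\ge1$ and $J=\lceil\log_4R\rceil$.

If $q=1/4$, then $\Lambda_J=J$ and $q^JG_{\rm Haj}\le G_*$, which proves (ii). If $q>1/4$, then

$$q^J\le R^{-\theta},\qquad \Lambda_J^2\le\frac{(4q)^J}{(2\sqrt q-1)^2}\le\frac{4q\,R^{1-\theta}}{(2\sqrt q-1)^2}.$$

Substituting in (A.5) proves (i).

**Step 5: fair coins.** Let $e_t\equiv1/2$ and $\ell=1$. Applying Cauchy–Schwarz to the iterated form of (A.4) gives $r_{T-j}^2\le2^{j+1}\sum_ts_t^2$. Summing over $j<J$, we may replace $\Lambda_J^2$ by $2^{J+1}$ in (A.5). Choose $J\ge0$ so that $x=2^J/\sqrt R$ lies in $(1/2,1]$. Then

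$$G\le(2x+1/x)\sqrt{G_*G_{\rm Haj}}\le3\sqrt{G_*G_{\rm Haj}}.$$

For Corollary 1, Cauchy–Schwarz gives $V_{\rm EIF}+\sqrt{G_*G_{\rm Haj}}\le\sqrt{V_*V_{\rm Haj}}$, which proves the first bound. For $\ell=3$, the constant in (iii) is $6+4\sqrt2<12$. ∎

### A.3 Proof of Theorem 2

We keep the notation of Appendix A.2 and work in the inner product of $|\cdot|_t$. Abbreviate $b=Q_t^\circ$, $z=z_t$ and $y=|Q_t-z|_t$. Expanding the squares gives

$$r_t^2=y^2+s_t^2+2\langle z-b,g_t-b\rangle-|z+g_t-b-Q_t|_t^2.\tag{A.6}$$

**Convex classes.** The inner product in (A.6) is nonpositive, so $r_t^2\le y^2+s_t^2$.

**The greedy rule.** Put $D=|z-g_t|_t$ and $\rho_m=|z-b_m|_t^2$. Since $g_t$ is a candidate at the first step, $\rho_1\le D^2$. The selected index $m$ therefore satisfies $\rho_m-\rho_{m+1}\le D^2/M$.

If $b=g_t$, the inner product vanishes. Otherwise let $w$ be the projection of $z$ onto the line through $b$ and $g_t$. Step $m+1$ could have added $g_t$, so $|z-w|_t^2\ge\rho_{m+1}$. By Pythagoras, $|w-b|_t\le D/\sqrt M$ and $|w-g_t|_t\le D$. Consequently,

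$$\langle z-b,g_t-b\rangle=\langle w-b,g_t-b\rangle\le\big(M^{-1/2}+M^{-1}\big)D^2.$$

As $D^2\le2y^2+2s_t^2$, equation (A.6) gives $r_t^2\le c(y^2+s_t^2)$.

In both cases, (A.3) yields $r_t^2\le c(s_t^2+qr_{t+\ell}^2)$. Summing over $t$ gives $(1-cq)\sum_tr_t^2\le c\sum_ts_t^2$. The upper bound follows from (A.1).

**Sharpness.** Let $U_1,U_2$ be baseline covariates, let $Y=U_1$, and let $f$ be independent noise. Take $\mathcal F_T=\operatorname{span}(1,U_1+U_2)$ and $\mathcal F_t=\operatorname{span}(1,U_1,U_2)$ for $t<T$. Then $Q_t^\circ=(U_1+U_2)/2$ at every stage. Hence $G=(u_T-1)/2$ and $G_*=\delta_T/2$, with ratio $(1-p^T)/(1-p)$. Let $T\to\infty$. ∎

### A.4 Proof of Lemma 2

We use backward induction, starting from $Y=X(0)$. Suppose that the limiting response at stage $t$ is a positive multiple of $X(\varphi_{t+\ell})$, and put $d=\varphi_t-\varphi_{t+\ell}$. By (5.1), $0\le d<\pi/2$. The coordinate $X(\varphi_t)$ has correlation $\cos d>0$ with the response. The other coordinates of $H_t$ fall into three groups.

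- For $s<t$, the coordinate $X(\varphi_s)$ either equals $X(\varphi_t)$ or makes an angle in $(d,\pi/2]$ with the response.
- For $s\le t$, the coordinate $X(-\alpha_s)$ makes the angle $\gamma=\varphi_{t+\ell}+\alpha_s$. By (5.1), $\gamma>d$ and $\gamma+d=\varphi_t+\alpha_s<\pi$. Thus $|\cos\gamma|<\cos d$.
- The noise variables and the treatments are uncorrelated with the response.

So $X(\varphi_t)$ is the unique best variable. There are finitely many candidates, and the fitted response is, with probability tending to one, an affine function of one variable with consistent coefficients. By the law of large numbers, $X(\varphi_t)$ is selected with probability tending to one. The fitted intercept tends to zero, and the slope tends to $c_t=c_{t+\ell}\cos d>0$, where $c_s=1$ for $s>T$.

The covariates and outcome have the same law among path followers as among all units, so the argument covers both fits. It also gives $L_2$ convergence on each training fold. The variables $1,X(\varphi_t),N_t$ are orthonormal, so the limiting Gram matrices are nonsingular.

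Since $0<\varphi_1+\alpha_1<\pi$, the baseline covariates determine $Y$. Hence $Q_t=Y$ and $V_{\rm EIF}=1$. An optimal affine function of $X(\varphi)$ predicts $Y$ with mean squared error $\sin^2\varphi$, and $N_t$ adds nothing. Lemma 1 now gives the remaining formulas. ∎

### A.5 Proof of Theorem 3

For nonconstant variables, let $\angle(x,y)=\arccos|\operatorname{corr}(x,y)|$, computed along the path. This is the angle between two lines in a Hilbert space, so it satisfies the triangle inequality. We claim that if $\bar\varphi_t<\pi/2$, then $Q_t^\circ$ is nonconstant and $\angle(Y,Q_t^\circ)\le\bar\varphi_t$.

The claim is clear for $t>T$. For the inductive step, $\bar\varphi_t<\pi/2$ implies $\bar\varphi_{t+\ell}<\pi/2$. Let $g_t\in\mathcal F_t$ satisfy $\angle(Y,g_t)\le\alpha_t$. Then

$$\angle(Q_{t+\ell}^\circ,g_t)\le\bar\varphi_{t+\ell}+\alpha_t<\pi/2.$$

Least squares over a class closed under affine maps minimizes the angle to the response. Thus $Q_t^\circ$ is nonconstant, and its angle to $Q_{t+\ell}^\circ$ obeys the same bound. A second use of the triangle inequality proves the claim.

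At each stage, some affine function of $Q_t^\circ$ therefore predicts $Y$ with mean squared error at most $\sigma^2\sin^2\bar\varphi_t$. When $\bar\varphi_t=\pi/2$, the constant $\mu$ suffices. Lemma 1 gives the upper bound.

If $\alpha_t$ is nonincreasing, backward induction shows that $\bar\varphi_t$ is nonincreasing too. For $0<\eta<1$, the angles $\varphi_t=(1-\eta)\bar\varphi_t$ satisfy (5.1). Apply Lemma 2 and let $\eta\downarrow0$. ∎

### A.6 Proof of Theorem 4 and Corollary 2

Define the level of stage $t$ by $j(t)=\min\{J,\lfloor(T-t)/\ell\rfloor\}$, and set

$$\omega=\frac{\pi/2}{2^{J+1}-1},\qquad \varphi_t=(2^{j(t)+1}-1)\,\omega,\qquad \alpha_t=2^{-J}.$$

For $J\ge2$ we have $\omega<2^{-J}$. Also $\varphi_t\le\omega+2\varphi_{t+\ell}$, so (5.1) holds.

Lemma 2 gives $\sin^2\omega\le G_*/G_{\rm Haj}\le4^{-J}$. The inequality $\sin\omega\ge2\omega/\pi\ge2^{-J-1}$ completes the bounds on $G_*$.

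For $t\le T-\ell J$ we have $\varphi_t=\pi/2$. At these stages, $(Q_s^\circ,f_s)_{s\le t}$ is a function of $(U_2,N_1,\dots,N_t)$ and is independent of $Y$. Hence $\mathbb E_a(Y-g_t)^2\ge1$, and Lemma 1 gives

$$V(g)\ge1+\sum_{t\le T-\ell J}\delta_t=u_{T-\ell J}=q^JV_{\rm Haj}.$$

Because $T-\ell J\ge1$, it follows that

$$G(g)\ge u_{T-\ell J}-1\ge(1-p)\,u_{T-\ell J}\ge(1-p)\,q^JG_{\rm Haj}.$$

When $q>1/4$, we have $q^J=4^{-J\theta}\ge(G_*/G_{\rm Haj})^\theta$. This proves the theorem.

Suppose instead that each prediction is replaced by the projection of $Y$ on $(1,Q_t^\circ,f_t)$ before it is passed backward. This projection is $\cos\varphi_t\,X(\varphi_t)$. It has the same direction below level $J$ and vanishes when level $J$ is first reached. All earlier predictions then vanish, so the same bound holds.

For Corollary 2, note that $V_{\rm Haj}=2^T\sigma^2\le2^TV_*$. Corollary 1 then gives the upper bound. For the lower bound, take $J=\lfloor T/2\rfloor$. Then $V\ge2^{T-J}\ge2^{T/2}$ and $V_*\le1+2^T4^{-J}\le3$. For even $T$, the last bound is $2$, as stated in the abstract. ∎

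### A.7 Proof of Proposition 1

With the levels $j=j(t)$ of Appendix A.6, set

$$\omega=\frac{\pi/2}{(J+1)2^J},\qquad \varphi_t=(j+1)2^j\omega,\qquad \alpha_t=2^{j+1}\omega.$$

Then $\alpha_t\le\pi/3$ and $\varphi_t-2\varphi_{t+\ell}\le2^j\omega<\alpha_t$, so (5.1) holds.

The weights $\delta_t$ at level $j<J$ sum to $\frac34\,4^{-j}u_T$. Those at level $J$ sum to at most $4^{-J}u_T$. Using Lemma 2 and $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$, we obtain

$$G_*\le4(J+1)\,\omega^2u_T,\qquad G\ge\frac3{\pi^2}\,\omega^2u_T\sum_{j<J}(j+1)^2\ge\frac{J^3}{\pi^2}\,\omega^2u_T.$$

Thus $G/G_*\ge J^2/(6\pi^2)\ge J^2/60$.

Finally, $G_{\rm Haj}=u_T-1\ge\frac34u_T$, so

$$\sin^2\omega\le G_*/G_{\rm Haj}\le\tfrac{16}3(J+1)\,\omega^2.$$

Taking logarithms gives $\log_4(G_{\rm Haj}/G_*)=J+O(\log J)$. ∎
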